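\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Analysis of Partial Labelling with the Infimum Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naming a few candidate labels is often cheaper than finding the right one. Cabannes, Rudi and Bach (2020) showed that a kernel estimator built on the \emph{infimum loss} learns from such data: it is almost surely consistent and, under a regularity assumption, its excess risk is $O(\log(8/\delta)^2n^{-1/4})$ with probability $1-\delta$. Their proof goes through two comparison inequalities and the operator analysis of vector-valued ridge regression. This paper derives both guarantees from a single bound with a short, self-contained proof. The idea is to add a few test points to the training set and to count the points that are badly fitted. The only concentration result used is Hoeffding's inequality for real variables, and the argument gives $n^{-1/2}$ in place of $n^{-1/4}$.
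\end{abstract}

\section{Introduction}

Exact labels are frequently the most expensive part of a dataset. An annotator may be unable to name a bird, yet able to narrow it down to three species. In partial labelling, each input comes with such a set of candidates, and the learner must still predict the true label.

A natural approach is to charge a prediction only for its loss against the most favourable candidate \citep{Cour2011,Luo2010,Hullermeier2014}. \citet{Cabannes2020} derived this infimum loss from a disambiguation principle and combined it with kernel ridge regression. Their main result is the statistical guarantee for this estimator, namely consistency and learning rates (their Thms.~3 and~4). Its proof is a reduction to theorems of \citet{Ciliberto2016,Ciliberto2020}, where most of the work is done, through concentration of empirical covariance operators.

We give a direct proof. Our contributions are the following.
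\begin{itemize}
\item We prove one finite-sample bound (Prop.~\ref{prop:main}) from the optimality condition of scalar ridge regression, Hoeffding's inequality and a counting argument. No loss embedding, covariance operator or uniform deviation bound is involved.
\item We obtain consistency and rates as two choices of the parameters in this bound, with an explicit constant and a better exponent.
\item We include a short proof of the variational characterization (their Thm.~1), so that no result of the original paper is assumed.
\end{itemize}
The whole statistical argument is in Appendices~\ref{app:main} and~\ref{app:theorems}.

\section{Partial labelling and the infimum loss}

In this section, we recall the framework of \citet{Cabannes2020}. The input space $\X$ is Polish and the output space $\Y$ is compact metric. The loss $\ell:\Y\times\Y\to\R_+$ is continuous and vanishes exactly on the diagonal. The risk of a measurable $f:\X\to\Y$ under a distribution $\rho$ is $\cR(f;\rho)=\E_\rho[\ell(f(X),Y)]$. Let $\cS$ be the space of non-empty closed subsets of $\Y$, with the Hausdorff distance. The data $(x_i,S_i)_{i\le n}$ are drawn independently from a distribution $\tau$ on $\X\times\cS$, whose marginal on $\X$ is $\tau_\X$.

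\begin{definition}[Eligibility]
We write $\rho\vdash\tau$ if there is a random triple $(X,Y,S)$ with $(X,Y)\sim\rho$, $(X,S)\sim\tau$ and $Y\in S$ almost surely.
\end{definition}

\subsection{Disambiguation and its variational form}

The minimum variability principle selects an eligible distribution that is easiest to predict, and then its best predictor:
\begin{equation}\label{eq:principle}
\rho^\star\in\argmin_{\rho\vdash\tau}\inf_f\cR(f;\rho),\qquad f^*\in\argmin_f\cR(f;\rho^\star).
\end{equation}
The next result, proven in Appendix~\ref{app:il}, removes $\rho^\star$ from this definition.

\begin{theorem}[Infimum loss]\label{thm:il}
Let $L(z,S)=\min_{y\in S}\ell(z,y)$ and $\cR_S(f)=\E_\tau[L(f(X),S)]$. Solutions of Eq.~\eqref{eq:principle} exist, the functions $f^*$ that occur in them are exactly the minimizers of $\cR_S$, and $\cR(f^*;\rho^\star)=\cR_S(f^*)$.
\end{theorem}

\subsection{Non-ambiguity as a margin}

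From now on, $\Y$ is finite with at least two elements. We rescale the loss so that $\ell\le1$, and set $\ell_{\min}=\min_{z\ne y}\ell(z,y)>0$.

\begin{definition}[Non-ambiguity]
The distribution $\tau$ is \emph{non-ambiguous} if, for each $x$, exactly one label $y_x$ satisfies $\PP(y_x\in S\mid X=x)=1$. It is \emph{$\eta$-strictly non-ambiguous}, for $\eta\in(0,1)$, if moreover $\PP(z\in S\mid X=x)\le1-\eta$ for all $x$ and $z\ne y_x$.
\end{definition}

Define the scores and the margin
\[
g_z(x)=\E[L(z,S)\mid X=x]\in[0,1],\qquad \gamma(x)=\min_{z\ne y_x}g_z(x).
\]
We have $g_{y_x}(x)=0$ and $g_z(x)\ge\ell_{\min}\PP(z\notin S\mid X=x)$. Hence $\gamma>0$ under non-ambiguity, and $\gamma\ge\eta\ell_{\min}$ in the strict case. In particular, $\cR_S(f)=0$ if and only if $f(X)=y_X$ almost surely. By Thm.~\ref{thm:il}, $f^*(X)=y_X$ almost surely and $\cR(f^*;\rho^\star)=0$, so that $Y=y_X$ under $\rho^\star$. The excess risk therefore satisfies
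\begin{equation}\label{eq:excess}
\cR(f;\rho^\star)-\cR(f^*;\rho^\star)=\cR(f;\rho^\star)\le\PP_X\big(f(X)\ne y_X\big),
\end{equation}
where $\PP_X$ denotes probability over a fresh input $X\sim\tau_\X$, the data being fixed.

\section{Consistency of the kernel algorithm}

In this section, we define the estimator and state its guarantees. Let $k$ be a bounded continuous positive-definite kernel on $\X$, and fix $\kappa\ge1$ with $k(x,x)\le\kappa^2$ for all $x$. Let $\G$ be its reproducing kernel Hilbert space, so that $|h(x)|\le\kappa\norm{h}_\G$ for $h\in\G$. With $K=(k(x_i,x_j))_{i,j\le n}$, $v(x)=(k(x,x_i))_{i\le n}$ and $\lambda=n^{-1/2}$, the estimator is any measurable choice of
\begin{equation}\label{eq:algorithm}
f_n(x)\in\argmin_{z\in\Y}\hat g_z(x),\qquad
\hat g_z(x)=\sum_{i=1}^n\alpha_i(x)L(z,S_i),\qquad
\alpha(x)=(K+n\lambda I)^{-1}v(x).
\end{equation}
We call $k$ \emph{universal} if $\G$ is dense in $L^2=L^2(\tau_\X)$. This holds when $\X$ is compact and $\G$ is dense in $C(\X)$, and for the Gaussian kernel on $\R^d$ \citep[see][]{Sriperumbudur2011}.

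\subsection{Statistical guarantees}

The next two statements contain Thms.~3 and~4 of \citet{Cabannes2020}. They are proven in Appendix~\ref{app:theorems}.

\begin{theorem}[Consistency]\label{thm:consistency}
If $\tau$ is non-ambiguous and $k$ is universal, then $\cR(f_n;\rho^\star)\to\cR(f^*;\rho^\star)$ almost surely.
\end{theorem}

\begin{theorem}[Convergence rates]\label{thm:rates}
Suppose that $\tau$ is $\eta$-strictly non-ambiguous and that each $g_z$ belongs to $\G$, up to a null set. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cR(f_n;\rho^\star)-\cR(f^*;\rho^\star)\le\tilde C\log\Big(\frac8\delta\Big)^2n^{-1/2},
\qquad
\tilde C=\frac{36}{\eta^2\ell_{\min}^2}\Big(4\kappa^6+e\sum_{z\in\Y}\big(\kappa^2+\norm{g_z}_\G^2\big)\Big).
\]
In particular, the same bound holds with $n^{-1/4}$.
\end{theorem}

The original regularity assumption is that $g(x)=\E[\varphi(S)\mid X=x]$ lies in the vector-valued space associated with $k$, for a factorization $L(z,S)=\langle\psi(z),\varphi(S)\rangle$. It implies ours, because $g_z=\langle\psi(z),g(\cdot)\rangle$.

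\begin{remark}[Reading of the original statement]
Two points need to be made precise. First, Eq.~\eqref{eq:algorithm} is the plug-in rule that \citet{Cabannes2020} analyze in their proof and use for classification. Their displayed Eq.~(7) puts the infimum over $y_i\in S_i$ outside the weighted sum, which can give a different rule when some weights are negative. Second, on a non-compact $\X$, universality has to mean more than uniform approximation on compact subsets. Appendix~\ref{app:examples} shows that consistency is false under either alternative reading.
\end{remark}

\subsection{One bound behind both theorems}

For a family $h=(h_z)_{z\in\Y}$ of elements of $\G$, define the finite quantities
\[
A(h)=\sum_{z\in\Y}\norm{h_z-g_z}_{L^2}^2,\qquad
B(h)=\sum_{z\in\Y}\big(\kappa^2+\norm{h_z}_\G^2+\norm{h_z-g_z}_{L^\infty}^2\big).
\]

\begin{proposition}[Margin bound]\label{prop:main}
Let $\tau$ be non-ambiguous. Fix $h\in\G^\Y$, $t>0$ and an integer $m\ge1$ such that
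\begin{equation}\label{eq:condition}
2\kappa^3m\,n^{-1/4}\le t.
\end{equation}
Then, with probability at least $1-e^{-m}$,
\[
\cR(f_n;\rho^\star)\le\PP_X\big(\gamma(X)<6t\big)+\frac e{t^2}\Big(A(h)+\frac{m}{\sqrt n}B(h)\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:main}. Because of the margin, we only need to know how often $\hat g_z$ is far from $g_z$. The noise in the sets $S_i$ averages out, since the weights $\alpha(x)$ have small Euclidean norm whatever the inputs are. This leaves a noiseless regression, and the $m$-th moment of its error probability is the chance that it fails at $m$ fresh points. Adding those points to the training set barely moves the fit, so they become badly fitted \emph{training} points. Least squares leaves few such points, and by symmetry they are unlikely to include all the last $m$.

\section{Previous works and comparison of proofs}

\paragraph{Operator analysis.}
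The original proof bounds the excess of $\cR$ by that of $\cR_S$, and the latter by the $L^2$ error of a vector-valued regression. That error is controlled by \citet{Ciliberto2016,Ciliberto2020} with operator decompositions and concentration in Hilbert spaces, following \citet{Caponnetto2007}. Lems.~\ref{lem:noise} and~\ref{lem:bias} below replace this analysis, and the margin replaces both comparison inequalities. The first of those inequalities requires strict non-ambiguity, which the consistency theorem does not assume; our argument covers the non-strict case. On the other hand, the operator route also controls $\cR_S$ for ambiguous distributions, and its constants can depend more mildly on $|\Y|$. Neither feature is part of the theorems considered here.

\paragraph{Margins.}
A plug-in rule can only err where the regression error is comparable to the margin. This observation is classical \citep{Audibert2007}. \citet{Cabannes2021a} used it in structured prediction, and \citet{Cabannes2021b} for a nearest-neighbour algorithm in partial labelling. Under further assumptions they reach much faster rates, so we regard our exponent only as a by-product.

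\paragraph{Exchangeability and stability.}
The closest analyses of ridge regression are those of \citet{Zhang2003} and \citet{Mourtada2022}, which exchange one test point with the training points. They give bounds in expectation, from which neither almost sure convergence nor a logarithmic dependence on $\delta$ follows directly. We take the use of $m$ test points and a permutation argument from the moment method of \citet{Zhivotovskiy2017} for stable compression schemes. Our estimate of how far the fit moves is the usual stability of regularized least squares \citep{Bousquet2002}. The general deviation bound of that paper multiplies the stability by $\sqrt n$, which is too much when $\lambda=n^{-1/2}$. Sharper general bounds exist \citep{Feldman2019,Bousquet2020,NguyenCung2026}, but they are substantial theorems in their own right. What we add is that the margin absorbs the whole effect of the $m$ extra points, after which counting is enough.

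\section{Conclusions}

The consistency and learning rates of the infimum loss estimator follow from three facts about ridge regression: its weights are small, it fits most of its noiseless training points, and a few more points hardly change it. Partial labelling enters only through the boundedness of $L$ and the margin given by non-ambiguity. It would be interesting to know which other weighting schemes admit the same argument.

\appendix

\section{Proofs}

For a real random variable $Z$, we write $\norm{Z}_m=(\E|Z|^m)^{1/m}$. We use the inequality of \citet{Hoeffding1963}: if the $Z_i$ are independent, centered, and lie in intervals of lengths $c_i$, then $\PP(|\sum_iZ_i|\ge t)\le2\exp(-2t^2/\sum_ic_i^2)$.

\subsection{Proof of Thm.~\ref{thm:il}}\label{app:il}

Here $\Y$ is any compact metric space. As in the original proof, we exchange two minimizations. For measurability we use a classical device: write $\Y=\xi(C)$, with $C\subset[0,1]$ the Cantor set and $\xi$ continuous, and break ties by taking the least parameter.

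Let $c(z,S)$ be the least $c\in C$ such that $\xi(c)\in S$ and $\ell(z,\xi(c))=L(z,S)$. As $L$ is continuous, these conditions are closed in $(z,S,c)$. Since $C$ is compact, the sets $\{c(z,S)\le s\}$ are closed, so $c(\cdot,\cdot)$ is measurable. Given $f$, the label $Y=\xi(c(f(X),S))$ thus defines an eligible distribution under which $f$ has risk $\cR_S(f)$. No eligible distribution does better, because $Y\in S$ implies $\ell(f(X),Y)\ge L(f(X),S)$. Hence
\[
\cR_S(f)=\min_{\rho\vdash\tau}\cR(f;\rho).
\]
A pair $(f^*,\rho^\star)$ solves Eq.~\eqref{eq:principle} exactly when it minimizes $\cR(f;\rho)$ jointly over $f$ and $\rho\vdash\tau$. By the last display, the first components of such pairs are the minimizers of $\cR_S$, and the optimal values agree.

For existence, let $c(x)$ be the least minimizer of $G(x,c)=\E[L(\xi(c),S)\mid X=x]$, which is measurable in $x$ and continuous in $c$. For $s\ge0$, the set $\{c(x)\le s\}=\{\min_{c\le s}G(x,c)=\min_cG(x,c)\}$ is measurable, as both minima are infima over countable dense sets. So $x\mapsto\xi(c(x))$ is a measurable minimizer of $\cR_S$.\qed

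\subsection{Proof of Prop.~\ref{prop:main}}\label{app:main}

For $a\in\R^n$, the function $r=\sum_ia_i\alpha_i(\cdot)$ is the ridge fit of the labels $a$: it minimizes
\begin{equation}\label{eq:ridge}
\sum_i\big(r(x_i)-a_i\big)^2+\sqrt n\,\norm{r}_\G^2
\end{equation}
over $\G$. Indeed, $r=\sum_ic_ik(x_i,\cdot)$ with $(K+\sqrt nI)c=a$, that is, $\sqrt n\,c_i=a_i-r(x_i)$. This gives the optimality condition of Eq.~\eqref{eq:ridge},
\begin{equation}\label{eq:optimality}
\sqrt n\,\langle r,u\rangle_\G=\sum_i\big(a_i-r(x_i)\big)u(x_i)\qquad\text{for all }u\in\G.
\end{equation}
Comparing $r$ with $0$ in Eq.~\eqref{eq:ridge} gives $\sqrt n\norm{r}_\G^2\le\sum_ia_i^2$, hence $(\sum_ia_i\alpha_i(x))^2\le\kappa^2n^{-1/2}\sum_ia_i^2$. Taking $a=\alpha(x)$, we get
\begin{equation}\label{eq:weights}
\sum_i\alpha_i(x)^2\le\kappa^2n^{-1/2}\qquad\text{for all }x\in\X.
\end{equation}

Let $\bar g_z=\sum_ig_z(x_i)\alpha_i(\cdot)$ be the fit of the noiseless labels. We bound the two random variables
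\[
q_z=\PP_X\big(|\hat g_z(X)-\bar g_z(X)|\ge t\big),\qquad
p_z=\PP_X\big(|\bar g_z(X)-g_z(X)|\ge2t\big).
\]

\begin{lemma}[Noise]\label{lem:noise}
We have $t^2\norm{q_z}_m\le\kappa^2m/\sqrt n$.
\end{lemma}

\begin{proof}
Given $X,x_1,\dots,x_n$, the terms $\alpha_i(X)(L(z,S_i)-g_z(x_i))$ are independent, centered, and lie in intervals of lengths $|\alpha_i(X)|$. Their sum is $\hat g_z(X)-\bar g_z(X)$. By Hoeffding's inequality and Eq.~\eqref{eq:weights},
\[
\E q_z^m\le\E q_z\le2\exp(-2t^2\sqrt n/\kappa^2).
\]
Take $m$-th roots, and use $2^{1/m}\le2$ and $e^{-s}\le1/s$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
Under Eq.~\eqref{eq:condition},
\[
t^2\norm{p_z}_m\le\norm{h_z-g_z}_{L^2}^2+\frac m{\sqrt n}\big(\norm{h_z}_\G^2+\norm{h_z-g_z}_{L^\infty}^2\big).
\]
\end{lemma}

\begin{proof}
We drop the index $z$. Let $N=n+m$ and draw fresh independent inputs $x_{n+1},\dots,x_N$ from $\tau_\X$. Let $\tilde g$ minimize Eq.~\eqref{eq:ridge} with the sum running over all $i\le N$, with labels $a_i=g(x_i)$, and with the same coefficient $\sqrt n$. Its badly fitted points are
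\[
T=\{i\le N:\ |\tilde g(x_i)-g(x_i)|\ge t\}.
\]

\emph{The fit moves by at most $t$.} By Eq.~\eqref{eq:weights} and Cauchy--Schwarz, $|\bar g|\le\kappa n^{1/4}$, so $|g-\bar g|\le2\kappa n^{1/4}$. Subtract the optimality conditions~\eqref{eq:optimality} of $\tilde g$ and $\bar g$, both tested against $u=\tilde g-\bar g$:
\[
\sqrt n\,\norm{u}_\G^2+\sum_{i\le N}u(x_i)^2=\sum_{n<i\le N}\big(g(x_i)-\bar g(x_i)\big)u(x_i)\le m\cdot2\kappa n^{1/4}\cdot\kappa\norm{u}_\G.
\]
Therefore $|u|\le\kappa\norm{u}_\G\le2\kappa^3mn^{-1/4}\le t$ everywhere.

\emph{Symmetry.} The moment $\E p^m$ is the probability that $|\bar g-g|\ge2t$ at all $m$ fresh inputs. By the first step, this event implies $\{n+1,\dots,N\}\subset T$. The inputs are i.i.d.\ and $\tilde g$ does not depend on their order, so all sets of $m$ indices are equally likely to be contained in $T$. Thus
\[
\E p^m\le\PP\big(\{n+1,\dots,N\}\subset T\big)=\E\frac{\binom{|T|}m}{\binom Nm}\le\E\Big[\Big(\frac{|T|}N\Big)^m\Big].
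\]

\emph{Counting.} Let $w=(h-g)^2$ and $W=\sum_{i\le N}w(x_i)$. Comparing $\tilde g$ with $h$ in the objective gives
\[
t^2|T|\le W+\sqrt n\,\norm{h}_\G^2.
\]
For $1\le j\le m$, expand $W^j$ into products $w(x_{i_1})\cdots w(x_{i_j})$ and sum over $i_j$ first. Fewer than $m$ values repeat an earlier index, and each gives a factor at most $\norm{w}_{L^\infty}$. Every other value gives an independent factor with mean $\E w(X)$. So $\E W^j\le(N\E w(X)+m\norm{w}_{L^\infty})\E W^{j-1}$, and by induction $\norm{W}_m\le N\E w(X)+m\norm{w}_{L^\infty}$. Altogether,
\[
t^2\norm{p}_m\le\frac{\norm{W}_m+\sqrt n\,\norm{h}_\G^2}N\le\E w(X)+\frac{m\norm{w}_{L^\infty}+\sqrt n\,\norm{h}_\G^2}n,
\]
which implies the claim.
\end{proof}

We now prove the proposition. If $\gamma(x)\ge6t$ and $|\hat g_z(x)-g_z(x)|<3t$ for all $z$, then $\hat g_{y_x}(x)<3t<\hat g_z(x)$ for all $z\ne y_x$, and so $f_n(x)=y_x$. By Eq.~\eqref{eq:excess},
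\[
\cR(f_n;\rho^\star)\le\PP_X\big(\gamma(X)<6t\big)+Z,\qquad Z=\sum_{z\in\Y}(p_z+q_z).
\]
The two lemmas give $\norm{Z}_m\le t^{-2}(A(h)+mB(h)/\sqrt n)$. Markov's inequality applied to $Z^m$ gives $\PP(Z>e\norm{Z}_m)\le e^{-m}$.\qed

\subsection{Proof of Thms.~\ref{thm:consistency} and~\ref{thm:rates}}\label{app:theorems}

\paragraph{Consistency.}
Fix $\varepsilon>0$. Since $\gamma>0$, there is $t>0$ with $\PP_X(\gamma(X)<6t)\le\varepsilon$. By universality, there is then $h$ with $eA(h)/t^2\le\varepsilon$. Take $m=\lceil2\log n\rceil$. Eq.~\eqref{eq:condition} holds for large $n$, and $e^{-m}\le n^{-2}$ is summable. By Prop.~\ref{prop:main} and the Borel--Cantelli lemma, $\limsup_n\cR(f_n;\rho^\star)\le2\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence.\qed

\paragraph{Rates.}
Take $t=\eta\ell_{\min}/6$, $h_z=g_z$ and $m=\lceil\log(1/\delta)\rceil$. Then $\PP_X(\gamma(X)<6t)=0$ and $A(h)=0$. If Eq.~\eqref{eq:condition} holds, Prop.~\ref{prop:main} gives $\cR(f_n;\rho^\star)\le eB(h)m/(t^2\sqrt n)$ with probability at least $1-\delta$. If it fails, then $\cR(f_n;\rho^\star)\le1<4\kappa^6m^2/(t^2\sqrt n)$. Both bounds are at most $\tilde Cm^2/\sqrt n$, and $m\le\log(8/\delta)$.\qed

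\section{Instances showing that the two conventions are needed}\label{app:examples}

These examples justify the remark after Thm.~\ref{thm:rates}. They play no role in the proofs above.

\subsection{Infimum outside the weighted sum}

Consider the rule that minimizes $s_z(x)=\inf_{y_i\in S_i}\sum_i\alpha_i(x)\ell(z,y_i)$ over $z$. We use the three-label loss of \citet{Cabannes2020}, without rescaling: it is symmetric, with $\ell(a,b)=\ell(a,c)=1$ and $\ell(b,c)=2$. Let $X$ be uniform on the circle. Independently, let $S=\{a\}$ with probability $1/10$, and $S=\Y$ otherwise. Then $\tau$ is strictly non-ambiguous, $y_x=a$, and each $g_z$ is constant. With $\alpha^-=\max(-\alpha,0)$, the rule incurs loss $1$ whenever
\[
\Delta_n(x):=s_b(x)-s_a(x)=\sum_{i:S_i=\{a\}}\alpha_i(x)-\sum_{i:S_i=\Y}\alpha_i(x)^-<0.
\]

First take $k_J(x,x')=\sum_{j=0}^J\sigma_j\cos j(x-x')$, with $J\ge1$ and all $\sigma_j>0$. Write $k_J(x,x')=\Phi(x)^\top\Lambda\Phi(x')$, where $\Phi$ lists the orthonormal trigonometric basis up to degree $J$ and $\Lambda$ is positive diagonal. By the law of large numbers, almost surely and uniformly in $i$ and $x$,
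\[
n\alpha_i(x)=\Phi(x_i)^\top\Big(\frac1n\sum_{l\le n}\Phi(x_l)\Phi(x_l)^\top+\lambda\Lambda^{-1}\Big)^{-1}\Phi(x)=D_J(x-x_i)+o(1),
\]
where $D_J(\theta)=1+2\sum_{j=1}^J\cos j\theta$. For the uniform probability, $\int D_J=1$ and $\int D_J(\theta)(1-\cos J\theta)^2=-1/2$, so $\int D_J^-\ge1/8$. Hence, almost surely,
\[
\Delta_n(X)\to\frac1{10}-\frac9{10}\int D_J^-\le-\frac1{80}.
\]

Now choose the coefficients inductively, from $\sigma_0=\sigma_1=1$. Given $k_J$, pick $n_J\ge J$ with $\PP(\Delta_{n_J}(X)<-1/100)\ge1/2$. For fixed $n$, the weights are uniformly continuous in $(K,v(x))$ on bounded sets with $K\succeq0$. So there is $\varepsilon_J>0$ such that replacing $k_J$ by any kernel within uniform distance $\varepsilon_J$ changes $\Delta_{n_J}$ by less than $1/100$. Set $\sigma_{J+1}=\min(\sigma_J,\varepsilon_J)/2$.

The limit $k=\lim_Jk_J$ is continuous and within $\varepsilon_J$ of each $k_J$. Its space $\G$ contains all trigonometric polynomials, so $k$ is universal and $g_z\in\G$. Yet the expected risk of the rule is at least $1/2$ at every $n_J$. As the risk is bounded, it does not tend to zero in probability.

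\subsection{Universality on compact subsets only}

Let $\X=\{1,2,\dots\}$ be discrete, with masses $\pi_x=2^{-x}$. Take $\Y=\{a,b\}$ with the 0-1 loss, and $S=\{a\}$ always. Let $\G$ be the space of square-summable sequences $h$ with $\sum_x\pi_xh(x)=0$, with its usual norm. Its kernel is bounded and continuous. Compact subsets of $\X$ are finite, and every function on one extends to an element of $\G$.

Let $n_x$ be the number of inputs equal to $x$. We have $\hat g_a=0$, and minimizing Eq.~\eqref{eq:ridge} with a Lagrange multiplier $\theta$ gives
\[
\hat g_b(x)=\frac{n_x-\theta n\pi_x}{n_x+\sqrt n},\qquad
(\theta-1)\sum_x\frac{n\pi_x^2}{n_x+\sqrt n}=\sum_x\pi_x\frac{n_x-n\pi_x}{n_x+\sqrt n}.
\]
The sum multiplying $\theta-1$ is at least $1/8$, from the term $x=1$. For a binomial variable,
\[
\E\frac1{(n_x+1)^2}\le\E\frac2{(n_x+1)(n_x+2)}\le\frac2{(n\pi_x)^2}.
\]
Cauchy--Schwarz then gives $\E|\theta-1|\le8\sum_x\sqrt{2\pi_x/n}\le28/\sqrt n$. So $\theta\ge1-280/\sqrt n$ with probability at least $9/10$.

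Fix $x$ large. By the central limit theorem, $n_x/(n\pi_x)<1-280/\sqrt n$ with probability at least $2/5$ for all large $n$. With probability at least $3/10$, we therefore have $\hat g_b(x)<0$ and a risk of at least $\pi_x$. The estimator of Eq.~\eqref{eq:algorithm} is not consistent for this kernel.

\end{document}
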